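# Trading Disjunctions for Intervals in Probabilistic Answer Set Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic answer set programs can express ignorance through logical disjunctions and through interval-valued facts. We ask when, and at what price, one construct can replace the other without changing the lower probability of any event in a finite outcome space. For a belief function on $n$ outcomes, we show that the least number of interval-valued facts in an otherwise precise stratified program lies between $w$ and $\lceil 3w\log_2(n+1)\rceil$. Here $w$ is the largest size of a family of focal sets in which every member has two outcomes of its own. The lower bound is attained, and the constant $3$ cannot be reduced below $5/2$. Conversely, a belief function that is the lower envelope of $v$ listed distributions has at most $vn$ focal sets, computable in polynomial time. A $k$-monotone envelope of fewer than $k(k+1)/2$ distributions is always a belief function, and this threshold is exact. Deciding whether intervals can be eliminated is $coNP$-complete for programs that list distributions, $coNP^{PP}$-complete for programs that list belief functions, and $coNP^{PP^{NP^{PP}}}$-complete for propositional programs with listed outcomes.

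**Keywords:** probabilistic logic programming, belief functions, lower envelopes, counting complexity.

## 1. Introduction

Probabilistic answer set programs combine random choices with rules that may admit several stable models [3]. For example, the following program describes a parcel that is sent to a random city, and that either arrives or gets lost for reasons we know nothing about:

```
1/3::sent(1); 1/3::sent(2); 1/3::sent(3).
arrives(C); lost :- sent(C).
```

Mauá and Cozman [10] showed that such programs specify exactly the belief functions. They also showed that, with interval-valued probabilities, acyclic programs specify every finitely generated credal set. So disjunctions can always be traded for intervals. In our example the trade is cheap:

```
1/3::sent(1); 1/3::sent(2); 1/3::sent(3).
[0,1]::lost.
arrives(C) :- sent(C), not lost.
```

Both programs assign the same lower probability to every event over the outcomes `lost` and `arrives(C)`. One interval-valued fact suffices for any number of cities. Now suppose that the outcome also records where the parcel was lost:

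```
arrives(C); lost(C) :- sent(C).
```

With $k$ cities, we shall see that $k$ interval-valued facts are now necessary. Yet both belief functions have $k$ focal sets of size two, and both are dominated by a credal set with $2^k$ extreme points.

The two constructs differ in that a disjunction is resolved after the random choices are made, whereas a value in an interval is selected before them. An example in [10, Section 4.1] shows that simply substituting one for the other changes the semantics. What, then, is the rate of exchange between them? The question has practical weight, as the exact inference methods implemented in [9, 10] enumerate all extreme settings of the imprecise choices.

Our main result is that, up to a logarithmic factor, the second parcel program is the only obstacle to replacing disjunctions with few intervals. The number of interval-valued facts that a belief function requires is governed by the largest pattern of that kind among its focal sets (Section 3). In the opposite direction, we show that lower envelopes of few distributions are rigid: a finite order of monotonicity forces infinite monotonicity, and focal sets are few and easy to find. Neither the collapse nor the bound on focal sets survives when both constructs are present (Section 4). We then determine the complexity of deciding whether a program needs its intervals at all (Section 5).

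The closest earlier work counts extreme points of credal sets [11, 12, 16], a number that does not distinguish our two examples. In auction theory, plausibility functions appear as coverage functions and upper envelopes as XOS valuations. The standard conversion from the former to the latter uses one additive function per ordering of the outcomes [8]. Chakrabarty and Huang [1] reconstruct a coverage function with a number of queries polynomial in its number of focal sets, and show that certifying non-coverage may take exponentially many queries in general. To our knowledge, the number of distributions needed to generate a belief function has not previously been characterized in terms of its focal sets.

## 2. Background

We first fix notation and state the known results that we use.

### 2.1. Lower Probabilities

Let $\Omega$ be a set of $n$ outcomes. A *lower probability* is a function $f(B)=\min_i p_i(B)$ on events $B\subseteq\Omega$, where $p_1,\ldots,p_v$ are distributions. The *envelope number* $e(f)$ is the least possible $v$. A distribution $p$ *dominates* $f$ if $p\ge f$ on all events, and is *tight* at $B$ if $p(B)=f(B)$.

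The *mass function* $m$ of $f$ is determined by $f(B)=\sum_{F\subseteq B}m(F)$. Masses may be negative, and we call $F$ *focal* if $m(F)\neq0$. For disjoint $S$ and $T$, let

$$\Delta_T(S)=\sum_{G\subseteq S}m(T\cup G).$$

For $z\notin S\cup T$ we have

$$\Delta_T(S\cup\{z\})=\Delta_T(S)+\Delta_{T\cup\{z\}}(S).\tag{1}$$

For $k\ge2$, the function $f$ is *$k$-monotone* iff $\Delta_T(S)\ge0$ whenever $2\le|T|\le k$ [2]. It is *infinitely monotone*, or a *belief function*, iff $m\ge0$. Two-monotonicity is equivalent to nonnegativity of

$$\delta(B,C)=f(B\cup C)+f(B\cap C)-f(B)-f(C)$$

for all $B$ and $C$. Note that $\delta(S\cup\{x\},S\cup\{y\})=\Delta_{\{x,y\}}(S)$.

Given a total order $\prec$ on $\Omega$, let $p_\prec$ assign the mass of each focal set to its first element. If $f$ is two-monotone, then $p_\prec$ is a distribution that dominates $f$ [2, 12].

### 2.2. Probabilistic Answer Set Programs

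We use propositional programs made of disjunctive normal rules, annotated disjunctive rules with sharp probabilities, and interval-valued facts [10]. Variables in examples are abbreviations. A fact annotated with $[0,1]$ is *vacuous*, and a program with no intervals is *precise*.

A program comes with a list $\Omega$ of outcome atoms. We assume that every composite choice $\lambda$ yields some stable model, and that every stable model contains exactly one outcome. Let $\Gamma(\lambda)$ be the set of outcomes obtained from $\lambda$. The extended credal semantics [10, Equation (6)] is the lower probability

$$f(B)=\min\Pr(\{\lambda:\Gamma(\lambda)\subseteq B\}),$$

where the minimum ranges over all selections of values in the intervals. By multilinearity, it is attained at endpoints.

Two programs are *equivalent* if they specify the same $f$. They then have the same credal set of dominating distributions. The smaller sets of distributions obtained by varying their parameters may differ, and we make no claims about those sets.

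In a stratified program (in particular, in an acyclic one), rules are nondisjunctive and each $\Gamma(\lambda)$ is a singleton. With $s$ interval-valued facts, such a program has $e(f)\le2^s$. Conversely, $s$ vacuous facts can select among any $2^s$ distributions. Hence the least number of interval-valued facts in a stratified program for $f$ is

$$s(f)=\lceil\log_2e(f)\rceil.\tag{2}$$

We also use the fact that a Boolean circuit can be written as an acyclic program of proportional size.

A belief function is specified by one annotated disjunction that draws a focal set, followed by one disjunctive rule per focal set [10, Theorem 1]. Thus a program is equivalent to a precise program iff it specifies a belief function.

A *flat* program uses vacuous facts to select one of $v$ listed *cases*, each a belief function encoded in this way. It specifies the minimum of those belief functions. It is in *vertex form* if every case is a distribution, as in [10, Theorem 2]. In computational statements, numbers are rationals written in binary.

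## 3. Replacing Disjunctions With Intervals

Say that focal sets $F_1,\ldots,F_t$ have *private pairs* if each $F_i$ contains two outcomes that belong to no other $F_j$ in the list. The *width* $w$ of $f$ is the largest such $t$. Our first parcel program has width $1$, because each focal set has just one outcome besides `lost`. The variant with `lost(C)` has width $k$.

We now show that the width controls the envelope number. The argument covers all three-monotone lower probabilities.

### 3.1. Lower Bounds

A set $F$ *straddles* $B$ and $C$ if it is contained in $B\cup C$ but in neither $B$ nor $C$. Part (a) below is classical [12].

**Lemma 1** *Let $f$ be two-monotone, and let $p$ dominate $f$ and be tight at $B$ and $C$.*

*(a) Then $\delta(B,C)=0$, and $p$ is tight at $B\cup C$ and $B\cap C$.*

*(b) If $f$ is three-monotone, no focal set straddles $B$ and $C$.*

**Proof** As $p$ is additive,

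$$(p-f)(B\cup C)+(p-f)(B\cap C)+\delta(B,C)=0.$$

All three terms are nonnegative, which gives (a).

For (b), suppose that $F$ straddles $B$ and $C$. Pick $x\in F\setminus B$ and $y\in F\setminus C$. List $C\setminus B$ as $x_1,x_2,\ldots$, ending with $x$, and list $B\setminus C$ as $y_1,y_2,\ldots$, ending with $y$. By telescoping,

$$0=\delta(B,C)=\sum_{i,j}\Delta_{\{x_i,y_j\}}\big((B\cap C)\cup\{x_1,\ldots,x_{i-1},y_1,\ldots,y_{j-1}\}\big).$$

Every term is nonnegative. So the last term, $\Delta_{\{x,y\}}(U)$ with $U=(B\cup C)\setminus\{x,y\}$, is zero. By (1) and three-monotonicity, $\Delta_{\{x,y\}}$ is nondecreasing, so it vanishes on all subsets of $U$. Induction on $|G|$ gives $m(G\cup\{x,y\})=0$ for all $G\subseteq U$. In particular, $m(F)=0$. ■

We will also use (b) in complemented form:

> (∗) If a focal set meets $A$ and $A'$ but not $A\cap A'$, then no dominating distribution is tight at both $\Omega\setminus A$ and $\Omega\setminus A'$.

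This allows a fooling-set argument, as in communication complexity.

Suppose now that $f=\min_ip_i$ is two-monotone. Each $p_i$ is tight at $\Omega$. By (a), there is therefore a smallest event that contains a given outcome $\omega$ and at which $p_i$ is tight. Denote it by $C_{i,\omega}$.

**Theorem 2** *Let $f=\min_ip_i$ be three-monotone, with width $w$ and $r$ focal sets. Then every focal set is one of the events $C_{i,\omega}$, and*

$$e(f)\ge\max\{2^w,\ r/n\}.$$

**Proof** Let $F$ be focal, and take $p_i$ tight at $F$. Then $F$ is the union of the events $C_{i,\omega}$ with $\omega\in F$. Take a minimal subfamily with union $F$. If it had two or more members, $F$ would straddle one member and the union of the others. Both are tight for $p_i$, contradicting Lemma 1. So $F=C_{i,\omega}$ for some $\omega$. Applying this to a smallest list of distributions gives $r\le n\,e(f)$.

Next take $F_1,\ldots,F_w$ with private pairs, and consider the $2^w$ events formed by one outcome from each pair. If two of them differ on the $i$th pair, then $F_i$ meets both but not their intersection. By (∗), their complements require different distributions. ■

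### 3.2. An Upper Bound

The distribution $p_\prec$ is tight at $\Omega\setminus A$ whenever every focal set that meets $A$ has its first element in $A$. Indeed, in that case

$$p_\prec(A)=\sum_{F\cap A\neq\emptyset}m(F)=1-f(\Omega\setminus A).$$

Putting all of $A$ first achieves this, but that order takes $n$ bits to describe. We show that $3w$ outcomes suffice to describe an equally good order.

Given $H,J\subseteq\Omega$, let

$$Z(H,J)=\bigcup\{F\setminus J:\ F\text{ focal},\ F\cap H=\emptyset,\ F\cap J\neq\emptyset\}.$$

Let $\prec_{H,J}$ put $H\cup J$ first, $Z(H,J)$ last, and the remaining outcomes in between. Within each part, use a fixed order of $\Omega$.

**Theorem 3** *Let $f$ be two-monotone with width $w$. For every event $A$ there are $H,J\subseteq A$, with $|H|\le2w$ and $|J|\le w$, such that the distribution given by $\prec_{H,J}$ is tight at $\Omega\setminus A$. Consequently,*

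$$e(f)\le(n+1)^{3w}.$$

**Proof** *Choice of $H$.* We construct $H\subseteq A$ that meets every focal set having at least two outcomes in $A$. Start with $H=U=\emptyset$. Call a focal set $F$ *alive* if $|F\cap A|\ge2$ and $F\cap H=\emptyset$. Its *remainder* is $(F\cap A)\setminus U$. We maintain the invariant that every alive set has a remainder of size at least two. This holds initially.

While some set is alive, choose an alive set $F$ whose remainder $R$ is smallest. Add two outcomes of $R$ to $H$, and add all of $F$ to $U$.

To verify the invariant, let $G$ be a set that is still alive, and let $S$ be its remainder before this step. Then $|S|\ge|R|$, and $S$ omits the two outcomes just chosen. Hence

$$|S\setminus R|\ge|R\setminus S|\ge2,$$

and $S\setminus R$ is the new remainder of $G$.

Each chosen pair avoids the sets chosen earlier, since it was taken outside $U$. It also avoids the sets chosen later, since these were still alive. So the chosen sets have private pairs, the process takes at most $w$ steps, and $|H|\le2w$.

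*Choice of $J$.* Let $\mathcal G$ consist of the focal sets that meet $A$ but not $H$. Each $F\in\mathcal G$ has exactly one outcome $a(F)$ in $A$. Call a subfamily of $\mathcal G$ *admissible* if its members have distinct values of $a(F)$. Choose an admissible subfamily $\mathcal G'$ for which

$$W=\bigcup_{F\in\mathcal G'}(F\setminus A)$$

is as large as possible and which, subject to that, has as few members as possible.

By minimality, each $F\in\mathcal G'$ has an outcome outside $A$ that lies in no other member. Together with $a(F)$, this outcome forms a private pair. Hence $J=\{a(F):F\in\mathcal G'\}$ has at most $w$ elements. By maximality, every $F\in\mathcal G$ with $a(F)\notin J$ satisfies $F\setminus A\subseteq W$, since adding $F$ to $\mathcal G'$ preserves admissibility.

*Tightness.* A focal set that meets $J$ but not $H$ belongs to $\mathcal G$, and its only outcome in $A$ lies in $J$. It follows that

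$$W\subseteq Z(H,J)\subseteq\Omega\setminus A.$$

Let $F$ be a focal set that meets $A$. If $F$ meets $H\cup J$, its first element lies in $H\cup J\subseteq A$. Otherwise $F\in\mathcal G$ and $a(F)\notin J$. Then $a(F)$ is the only element of $F$ outside $Z(H,J)$, so it comes first. In both cases the first element is in $A$, as required.

Finally, there are at most $(n+1)^{2w}(n+1)^w$ pairs $(H,J)$ of the stated sizes, and each gives a distribution that dominates $f$. ■

The choice of $H$ extends the familiar way of covering a graph by the endpoints of a maximal matching; see [4] for related bounds on hypergraph covers. In terms of programs, we obtain:

**Corollary 4** *Every three-monotone lower probability of width $w$ on $n$ outcomes satisfies*

$$w\le s(f)\le\lceil3w\log_2(n+1)\rceil.$$

*A belief function of width $w$ with $r$ focal sets is specified by an acyclic program with $3w\lceil\log_2(n+1)\rceil$ vacuous facts, one precise annotated disjunction, and a number of rules polynomial in $n$ and $r$.*

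**Proof** The inequalities follow from (2) and Theorems 2 and 3. For the program, let the annotated disjunction draw a focal set $F$ with probability $m(F)$. Split the vacuous facts into $3w$ groups, each naming an outcome or a blank. The first $2w$ groups name $H$, and the others name $J$. A circuit of polynomial size outputs the first element of $F$ under $\prec_{H,J}$. Every setting of the facts gives a dominating distribution, and every event is tight for some setting. ■

In particular, a family of belief functions can be specified by stratified programs with polylogarithmically many interval-valued facts (in $n$) iff its width is polylogarithmic. The values of the positive masses play no role.

### 3.3. Tightness

The lower bound in Corollary 4 is attained by $w$ disjoint focal sets of size two, using one vacuous fact for each. The logarithmic factor in the upper bound is also needed, and its constant is close to optimal.

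**Theorem 5** *For all $t\ge1$ and $q\ge2$, there is a belief function of width $2t$ on $5tq$ outcomes with $e(f)\ge q^{5t}$. Hence the constant $3$ in Theorem 3 and Corollary 4 cannot be replaced by any constant below $5/2$.*

**Proof** Split $\Omega$ into $t$ groups, each made of five blocks of $q$ outcomes. Give equal mass to all sets obtained from a group by removing four outcomes that lie in four different blocks.

Two sets from one group have private pairs if their removed outcomes are disjoint. Suppose that three sets from one group had private pairs. Two of the six outcomes would lie in the same block. These two outcomes belong to at most two of the pairs, so one of the three sets omits both. But each set omits at most one outcome from each block of its group. So the width is $2t$.

Consider the $q^{5t}$ events with exactly one outcome in every block. Let $A$ and $A'$ be two of them that differ in some block. From the group of that block, remove the outcomes of $A$ in the other four blocks. The resulting focal set meets $A$ and $A'$ but not $A\cap A'$. So (∗) gives $e(f)\ge q^{5t}$. For the last claim, fix $t$ and let $q$ grow. ■

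The bound $r\le n\,e(f)$ is asymptotically exact. Fix a set $K$ of $c$ outcomes, and give positive mass to every nonempty set with at most one outcome outside $K$. Then $r=2^c(n-c+1)-1$. The order that puts $A\cap K$ first and $K\setminus A$ last yields a distribution tight at $\Omega\setminus A$. So $e(f)\le2^c$, and $r/(n\,e(f))$ tends to $1$ as $n$ grows.

Finally, Theorem 2 fails under two-monotonicity alone. Take $f(B)=\max\{|B|-1,0\}/(n-1)$, which is two-monotone because it is convex in $|B|$. It is the envelope of the $n$ distributions that are uniform on all outcomes but one. Yet $m(F)=(-1)^{|F|}/(n-1)$ whenever $|F|\ge2$, so $r=2^n-n-1$ and $w=\lfloor n/2\rfloor$.

## 4. Replacing Intervals With Disjunctions

Intervals can be eliminated only when $f$ is a belief function. We now examine how that condition interacts with the size of the envelope.

### 4.1. Orders of Monotonicity

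In general, each order of monotonicity is strictly stronger than the previous one. For instance, consider the interval-valued annotated disjunction

$$[0,1-1/k]::x_1;\ \ldots;\ [0,1-1/k]::x_{k+1}.\tag{3}$$

Its lower probability is $1/k$ on events of size $k$, and zero on smaller events. So each set of size $k$ has mass $1/k$, and $m(\Omega)=-1/k$. If $|T|\le k$, any sum $\Delta_T(S)$ that includes $m(\Omega)$ also includes the mass of a set of size $k$. Thus $f$ is $k$-monotone but not $(k+1)$-monotone. No example uses fewer distributions than this one:

**Theorem 6** *Let $k\ge2$. If $f$ is $k$-monotone and $e(f)<k(k+1)/2$, then $f$ is a belief function. The conclusion can fail when $e(f)=k(k+1)/2$.*

**Proof** Suppose that $f$ is $k$-monotone but not a belief function. Increasing $k$ if necessary, assume that $f$ is not $(k+1)$-monotone. Take $\Delta_T(S)<0$ with $|T|=k+1$. For each $z\in T$, Equation (1) gives

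$$\Delta_{T\setminus\{z\}}(S)=\Delta_{T\setminus\{z\}}(S\cup\{z\})-\Delta_T(S)>0.\tag{4}$$

For each two-element set $P\subseteq T$, let $B_P=S\cup(T\setminus P)$. It suffices to show that no dominating distribution is tight at two of these $k(k+1)/2$ events. Given $P\neq P'$, pick $x\in P\setminus P'$, $y\in P'\setminus P$, and $z\in T\setminus\{x,y\}$ with $P\cap P'\subseteq\{z\}$.

If $k=2$, then $\delta(B_P,B_{P'})=\Delta_{\{x,y\}}(S)>0$ by (4), and Lemma 1(a) applies. If $k\ge3$, then (4) yields a focal set $F$ with $T\setminus\{z\}\subseteq F\subseteq S\cup(T\setminus\{z\})$. This set lies in $B_P\cup B_{P'}$ and contains $x$ and $y$. So it straddles the two events, and Lemma 1(b) applies.

For the second claim, consider (3). Orient the complete graph on its outcomes so that every outcome has an outgoing arc. For each arc $(x,y)$, take the distribution with probability $1-1/k$ at $x$ and $1/k$ at $y$. These $k(k+1)/2$ distributions respect the intervals. An event that omits at least two outcomes is tight for an arc in its complement, and $\Omega\setminus\{x\}$ is tight for an arc leaving $x$. ■

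Thus a stratified program with one interval-valued fact is equivalent to a precise program iff its lower probability is two-monotone. With two such facts three-monotonicity suffices, and with three facts four-monotonicity suffices.

### 4.2. Computing the Precise Program

Theorem 2 gives a short list of candidates for the focal sets. To compute it, we use the fact that a rational-valued submodular function, given by an evaluation procedure and a bound on the length of its values, can be minimized in polynomial time [7].

**Theorem 7** *Given $v$ distributions whose lower envelope $f$ is two-monotone, one can decide in polynomial time whether $f$ is a belief function. If it is, one can also compute a precise program for $f$ with one annotated disjunction and at most $vn$ disjunctive rules.*

**Proof** Each function $p_i-f$ is nonnegative and submodular. An outcome $y\neq\omega$ lies outside $C_{i,\omega}$ iff the minimum of $p_i-f$ over events that contain $\omega$ and omit $y$ is zero. So the family $\mathcal C$ of all events $C_{i,\omega}$ can be computed in polynomial time.

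In order of increasing size, assign to each $C\in\mathcal C$ the number

$$\mu(C)=f(C)-\sum_{C'\in\mathcal C,\ C'\subsetneq C}\mu(C'),$$

and reject as soon as one is negative. The numbers retained lie in $[0,1]$ and share the common denominator of the input. Let $g(B)=\sum_{C\in\mathcal C,\,C\subseteq B}\mu(C)$. Each $p_i-g$ is submodular, since $\mu\ge0$. Accept iff each has a nonnegative minimum.

If $f$ is a belief function, all its focal sets are in $\mathcal C$ by Theorem 2. Then $\mu=m$ on $\mathcal C$, so $g=f$ and we accept.

Conversely, suppose that we accept. Let $B$ be nonempty, and take $p_i$ tight at $B$. Then $B$ is the union of the events $C_{i,\omega}$ with $\omega\in B$, and $p_i=f=g$ on each of them. The zeros of the nonnegative submodular function $p_i-g$ are closed under union. Hence $g(B)=p_i(B)=f(B)$. So $f=g$ is a belief function with masses $\mu$, and we output its encoding from Section 2.2. ■

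If $f$ is already known to be a belief function, its masses can also be found by combining Theorem 2 with the algorithm in [1].

### 4.3. Programs With Both Constructs

Disjunctions add nothing to the expressivity of programs with intervals [10]. They do, however, destroy the structure that we have just found.

Any function $Q:2^X\to\mathbb Z$ can be written uniquely as $Q(B)=\sum_{S\subseteq B}c_S$. Call the numbers $c_S$ its *coefficients*. Given functions $Q_1,\ldots,Q_v$ with nonnegative coefficients, build a flat program on $\Omega=X\cup\{a,b\}$ as follows. Fix an integer $D>\max_iQ_i(X)$. In case $i$, the mass of $S\cup\{a\}$ is the coefficient of $Q_i$ at $S$ divided by $D$, and the remaining mass goes to $\Omega$.

For $B\neq\Omega$, this program has $f(B)=\min_iQ_i(B\cap X)/D$ if $a\in B$, and $f(B)=0$ otherwise. So, if $c_S$ are the coefficients of $\min_iQ_i$, then

$$m(S\cup\{a\})=c_S/D\quad(S\subseteq X),\qquad m(\Omega)>0,\tag{5}$$

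and all other masses are zero.

**Theorem 8** *For every $k\ge2$, some flat program with two cases specifies a lower probability that is $k$-monotone but not $(k+1)$-monotone. For every $N\ge1$, some flat program with $N+2$ outcomes and $N+1$ cases, each with $O(N^2)$ focal sets, specifies a belief function with more than $2^N$ focal sets.*

**Proof** Let $|X|=k+1$. Let $Q_1$ have coefficient $1$ at every proper subset of $X$ and $0$ at $X$, and let $Q_2(B)=Q_1(B)+k-|B|$. Both have nonnegative coefficients. Their minimum has coefficient $1$ at every proper subset and $-1$ at $X$. By (5), $\Delta_X(\{a\})<0$. If $|T|\le k$ and $\Delta_T(S)$ includes the negative mass, it also includes the mass of $(X\setminus\{z\})\cup\{a\}$ for some $z\in X\setminus T$. So $\Delta_T(S)\ge0$.

For the second claim, let $|X|=N$ and

$$Q_t(B)=2^t+2^N(|B|-t)^2+2^{N+1}N|B|,\qquad t=0,\ldots,N.$$

The coefficients of $Q_t$ are nonnegative and vanish on sets of size above two. The minimum over $t$ is $2^{|B|}+2^{N+1}N|B|$, all of whose coefficients are positive. ■

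## 5. Complexity of Eliminating Intervals

The *elimination problem* asks whether a given program is equivalent to a precise program. We start with vertex form. A single mass is an alternating sum of exponentially many lower probabilities, so even membership in $coNP$ needs the results above.

**Theorem 9** *The elimination problem is $coNP$-complete for programs in vertex form.*

**Proof** The answer is positive iff $f$ is two-monotone and the algorithm of Theorem 7 accepts within its polynomial time bound. The first condition is in $coNP$, which gives membership.

For hardness, we reduce from validity of a DNF formula over a set $X$ of $N$ variables. We may assume that its terms are consistent and that the all-true and all-false assignments satisfy it. On $X\cup\{a,b\}$, let $g$ be the belief function with mass $1/(2N)$ on each $\{a,x\}$ and each $\{b,x\}$, for $x\in X$. Define three distributions, and one more for each term $\tau$, by sending these masses to outcomes as follows.

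| Distribution | $\{a,x\}$ goes to | $\{b,x\}$ goes to |
|---|---|---|
| $p_1$ | $x$ | $x$ |
| $p_2$ | $a$ | $b$ |
| $p_3$ | $a$ | $x$ |
| $p_\tau$, if $x$ is positive in $\tau$ | $a$ | $b$ |
| $p_\tau$, if $x$ is negated in $\tau$ | $x$ | $x$ |
| $p_\tau$, if $x$ is absent from $\tau$ | $x$ | $b$ |

Their envelope $f$ satisfies $f\ge g$. The first three distributions give $f=g$ on all events not of the form $\{a\}\cup S$ with $S\subseteq X$. On an event of that form they exceed $g$ by $|S|$, $N-|S|$ and $N$ units of $1/(2N)$, respectively. The distribution $p_\tau$ exceeds $g$ by one unit for each literal of $\tau$ falsified by the assignment $S$.

Hence $d(S)=(f-g)(\{a\}\cup S)$ is zero iff $S$ satisfies the formula. If the formula is valid, then $f=g$. Otherwise $d(S)>0$ for some $S$. As $g(\{a\}\cup S)$ is additive in $S$ and $d(\emptyset)=d(X)=0$,

$$\delta\big(\{a\}\cup S,\ \{a\}\cup(X\setminus S)\big)=-d(S)-d(X\setminus S)<0.$$

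So $f$ is not even two-monotone. ■

The remaining reductions share a construction. Consider a statement

$$\text{for all }x\in\{0,1\}^\alpha,\qquad|\{y\in\{0,1\}^\beta:\chi(x,y)=1\}|\le t,\tag{6}$$

where $0\le t\le2^\beta$. We use the characterization of counting classes by quantifiers [14, 15]. It says that deciding (6) is $coNP^{PP}$-complete when $\chi$ is a circuit. The same holds for 3CNF formulas, as adding gate variables to $y$ preserves the counts. It also says that every problem in $coNP^{PP^{NP^{PP}}}$ can be put in the form (6), with $\chi$ an $NP^{PP}$ predicate that also reads the instance. By padding with unused variables in $x$ and a forced variable in $y$, assume that $\alpha\ge7$ and that $\beta$ is even.

Let $X$ consist of the $2\alpha$ literals over $x$ and the $2\beta$ literals over $y$. For $B\subseteq X$, let $i(B)$ and $j(B)$ count its literals of each kind. Set $\chi(B)=\chi(x,y)$ if $B$ has exactly one literal per variable and thus encodes $(x,y)$. Set $\chi(B)=0$ otherwise. Call $S$ *critical* if $i(S)=\alpha$ and $j(S)=2\beta$. With $K=2^{|X|}$, define

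$$\Phi(i,j)=K\,2^{i+j}-(K-t)\binom{i}{\alpha}\mathbf 1[j=2\beta],\qquad Q(B)=\Phi(i(B),j(B))-\chi(B).$$

The first term of $Q$ has coefficient $t$ at critical sets and $K$ elsewhere. The coefficient of $\chi$ at $S$ is $\sum_{B\subseteq S}(-1)^{|S\setminus B|}\chi(B)$, which is at most $K$ in absolute value. When $S$ is critical, every nonzero term of that sum has $|S\setminus B|=\beta$, which is even. The coefficients $c_S$ of $Q$ therefore satisfy:

- $c_S\ge0$ if $S$ is not critical;
- $c_S=t-|\{y:\chi(x,y)=1\}|$ if $S$ is critical and its $x$-literals encode an assignment $x$;
- $c_S=t$ for every other critical $S$.

So (6) holds iff $Q$ has nonnegative coefficients. Only critical sets matter, and they have at least seven elements.

**Theorem 10** *The elimination problem is $coNP^{PP}$-complete for flat programs.*

**Proof** The values of $f$ are computable in polynomial time and have a common denominator of polynomial length. So a $PP$ oracle decides whether

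$$m(F)=\sum_{B\subseteq F}(-1)^{|F\setminus B|}f(B)\tag{7}$$

is negative. Quantifying over $F$ gives membership.

For hardness, let $\chi$ be a 3CNF formula. Let $u(B)$ count the clauses with no literal in $B$, plus the variables that do not have exactly one literal in $B$. Then $\chi(B)=\mathbf 1[u(B)=0]$, and the coefficients of $u$ vanish on sets of size above three.

The vector $h(B)=(i(B),j(B),u(B))$ lies in an integer box of polynomial size. For each $\kappa=(i,j,u)$ in that box, let $\phi(\kappa)=\Phi(i,j)-\mathbf 1[u=0]$ and

$$Q_\kappa(B)=\phi(\kappa)+M\,\|h(B)-\kappa\|^2+M'R(B).$$

Here $M=2\max|\phi|$, and $R(B)$ counts the subsets of $B$ of size at most six. The first two terms have nonzero coefficients only on sets of size at most six. So we can compute an integer $M'\ge0$ that makes all coefficients of all $Q_\kappa$ nonnegative, and list these coefficients, in polynomial time.

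The minimum over $\kappa$ is attained at $\kappa=h(B)$, and equals $Q(B)+M'R(B)$. Adding $M'R$ does not affect critical coefficients. By (5), the associated flat program specifies a belief function iff (6) holds. ■

For general programs, the cost of inference is stacked on top of this one.

**Theorem 11** *The elimination problem is $coNP^{PP^{NP^{PP}}}$-complete for propositional programs with listed outcomes. Hardness holds for acyclic programs whose intervals are all vacuous.*

**Proof** *Membership.* Testing $\Gamma(\lambda)\subseteq B$ is in $\Pi_2^P$ [5]. To check that $f(B)$ is at most a given number, guess endpoints of the intervals and call a $PP^{\Sigma_2^P}$ oracle. As in [10], this is an $NP^{PP}$ computation, because $PP^{PH}\subseteq P^{PP}$ [13]. The product of the denominators in the program is a common denominator for $f$. So binary search with an $NP^{PP}$ oracle computes $f(B)$ exactly. Testing the sign of (7) is then in $PP^{NP^{PP}}$, and we quantify over $F$.

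*Hardness.* Let $\chi$ be in $NP^{PP}$. We first write $1-\chi$ as a minimum. Let a string $z$ describe a computation of the oracle machine on $B$, together with a claimed number of accepting paths for each query. If the computation accepts and its oracle answers agree with the claims, let $G(B,z)$ be the sum of squared differences between claimed and true numbers. Otherwise let $G(B,z)=1$, and reserve one string $z$ for this case. Then

$$\min_zG(B,z)=1-\chi(B).$$

Differences of $\#P$ functions are closed under sums and products [6]. So we may write $G(B,z)=\sum_{\rho\in\{0,1\}^\gamma}g(B,z,\rho)$, where $\gamma$ is polynomial and $g$ is a polynomial-time function with values in $\{-1,0,1\}$.

Take $\Omega=X$ and $n=|X|$. Let $\ell(B)=Q(\emptyset)+(Q(X)-Q(\emptyset))|B|/n$. This is easy to compute, since $\chi(\emptyset)=\chi(X)=0$. Define

$$\psi(B,z,\rho)=\Phi(i(B),j(B))-1+2^\gamma g(B,z,\rho)-\ell(B).$$

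Its average $\psi(B,z)$ over $\rho$ satisfies $\min_z\psi(B,z)=Q(B)-\ell(B)$. Choose $\varepsilon=2^{-L}$, with $L$ polynomial, so that $\varepsilon|\psi(B,z,\rho)|\le1/(2n^2)$ always.

In the program, vacuous facts select $z$ and an event $B\notin\{\emptyset,\Omega\}$; the two excluded settings are read as some fixed singleton. Fair coins select $\rho$. With probability

$$|B|^2/n^2+\varepsilon\,\psi(B,z,\rho)$$

the program outputs a uniform outcome of $B$. Otherwise it outputs a uniform outcome of $\Omega\setminus B$. The displayed number lies in $[0,1]$ and is a multiple of $1/(n^22^L)$. So all draws can be made exactly with fair coins, uniform annotated disjunctions with at most $n^2$ heads, and a circuit of polynomial size.

Let $p_{B,z}$ be the resulting distribution, and let $p_B$ be its value at $\varepsilon=0$. Then $p_B$ gives $|B|/n^2$ to each outcome in $B$, and $(n+|B|)/n^2$ to each other outcome. For $C\notin\{\emptyset,\Omega,B\}$,

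$$n^2p_B(C)-|C|^2=|C|\,|B\setminus C|+(n-|C|)\,|C\setminus B|\ge1.$$

As $|p_{B,z}(C)-p_B(C)|\le1/(2n^2)$, for all $z$ and $z'$ we get

$$p_{B,z}(C)\ge\frac{|C|^2}{n^2}+\frac1{2n^2}\ge p_{C,z'}(C).$$

So the lower probability of $C$ is attained with $B=C$:

$$f(C)=|C|^2/n^2+\varepsilon\,(Q(C)-\ell(C)).$$

This formula also holds at $\emptyset$ and $\Omega$. Singletons have nonnegative mass because $f\ge0$. A pair $S$ has mass $2/n^2+\varepsilon c_S>0$, and every larger set $S$ has mass $\varepsilon c_S$. Thus $f$ is a belief function iff (6) holds. ■

The same construction shows that the polynomial translation in Theorem 7 is unlikely to extend to all acyclic programs.

**Corollary 12** *Unless the polynomial hierarchy collapses, there is a family of acyclic programs that specify belief functions but have no equivalent precise programs of polynomial size.*

**Proof** Take $\beta=0$ and $t=1$, and let $\chi(x)$ be a $\Sigma_3^P$-complete predicate, which is in $NP^{PP}$ [13]. Then (6) holds trivially. For each length $\alpha\ge7$ we get a belief function in which the set encoding $x$ is focal iff $\chi(x)=0$.

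In a precise program, $F$ is focal iff $\Gamma(\lambda)=F$ for some $\lambda$ of positive probability. This test is in $\Sigma_3^P$, since membership in $\Gamma(\lambda)$ is in $\Sigma_2^P$ [5]. Precise programs of polynomial size, used as advice, would give $\Pi_3^P\subseteq\Sigma_3^P/poly$. That inclusion collapses the hierarchy [17]. ■

## 6. Conclusion

We have compared the two sources of imprecision in probabilistic answer set programs, at the level of lower probabilities of events. The width of a belief function determines, up to a logarithmic factor, how many interval-valued facts can stand in for its disjunctions. In the other direction, a program in vertex form can be translated efficiently into a precise program whenever a translation exists. Recognizing that case is $coNP$-complete, and the problem climbs the counting hierarchy for flat and for general programs.

Some questions remain. For fixed even width $w$, the worst-case envelope number grows with an exponent between $5w/2$ and $3w$ in $n$, and we do not know the exact value. We have no analogue of width that characterizes the envelope number under two-monotonicity alone. We also do not know whether the exponential number of focal sets in Theorem 8 can be reached with only two cases.
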